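# Efficient Negative Selection by Log-Concave Sampling on Strings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A negative selection algorithm must draw random detectors that match no element of a self set, and Markov chains have been proposed for this task. We show that convexity makes such chains efficient, even though detectors are discrete strings. Let $f$ be any convex potential on strings of length $L$, with bounded slope and with curvature at most $\varepsilon$ at each position. The single-letter chain for $e^{-f}$ has relaxation time $\mathrm{poly}(L)\exp(O(L\varepsilon^2))$, and every algorithm needs $\exp(\Omega(L\varepsilon^2))$ queries in the worst case. The upper bound survives the addition of an arbitrary convex Lipschitz function of a sum of bounded Euclidean vectors, in any dimension. The maximum norm and the spectral norm cost a further factor polynomial in the dimension. We obtain exact samplers and approximation schemes for strings under convex constraints with linear slack. For every letter-wise affinity matrix without a weakest letter, negative selection changes from NP-hard to polynomial time at the value of the associated matrix game.

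## 1 Introduction

T cells are equipped with random receptors, and the thymus removes those that bind strongly to the body's own peptides. The *negative selection algorithm* (NSA) of Forrest et al. [1] turns this process into an anomaly detector. Given a sample $S$ of normal data, it draws $n$ detectors uniformly at random (u.a.r.) from the set $\mathcal D[S]$ of *consistent* detectors, which are those that match no element of $S$. It then flags every input that one of them matches. The fraction $\Delta(S,m)$ of consistent detectors that match an input $m$ is called the *detector sampling distance*.

Consistent detectors can be exponentially rare, which makes rejection sampling infeasible. Textor [2] proposed sampling them directly, and constructed a detector type, encoding graph colorings, for which sampling is easy and exact counting is hard. This left open whether Markov chains succeed for natural matching rules.

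An important family of such rules comes from computational immunology [3,4]. Fix alphabets $\Gamma$ and $\Sigma$, an integer matrix $J\in\mathbb Z^{\Gamma\times\Sigma}$ and a rational threshold $\theta$. A detector $\pi\in\Gamma^L$ matches $s\in\Sigma^L$ if

$$\operatorname{aff}(\pi,s):=\sum_{i=1}^L J(\pi_i,s_i)\ \ge\ \theta L. \tag{1}$$

Hamming matching is the case where $J$ is the identity matrix. If letters are written as unit vectors, the consistent detectors are the strings inside a convex set.

In continuous space, convexity suffices for efficient sampling. On strings it does not, since every set of strings is cut out by its convex hull, and every function on strings extends to a convex one. We therefore ask which quantitative form of convexity makes strings easy to sample.

## 2 Related Work and Our Contribution

Polynomial time NSAs are known for contiguous matching rules, whose detector sets can be compressed [5]. Weighted automata extend this technique [7]. For other rules, including Hamming matching with a variable threshold, even finding a consistent detector is NP-hard [6,8]. Rule (1) has been studied by simulation and by statistical mechanics, with random self peptides [3,4].

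Continuous log-concave distributions can be sampled in polynomial time [9,10]. This carries over to lattice points of polytopes that contain a large ball [11], but not to a fixed alphabet. Solutions of a constant number of knapsack constraints admit a fully polynomial time randomized approximation scheme (FPRAS), without any slack assumption [12,13]. For many constraints, pseudorandom generators give additive approximations [14], which are uninformative when solutions are rare.

For quadratic potentials on the cube, rapid mixing is known when the spectral width is small [15]. Mikulincer and Sohn [16] allow an additional large convex term of rank one. Their mixing bound is much sharper than ours, and their term may have larger curvature and unbounded slope. Our potentials may have any rank and need not be quadratic or smooth.

We make three contributions.

1. We bound the relaxation time for a general class of convex potentials (Theorem 1). Its dependence on the curvature is optimal among all algorithms with oracle access (Theorem 2).
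2. We deduce sampling and counting algorithms for convex constraints, which may have infinitely many supporting hyperplanes (Theorem 3).
3. We locate the computational threshold of rule (1) (Theorem 4).

The proof uses stochastic localization [17,18] in its Bayesian form [19], and the idea of transferring inequalities from a log-concave smoothing [20]. Martingales of supporting hyperplanes are the dual variables of convex stochastic control [21], and our letter-by-letter coupling follows Marton [22]. We combine these to construct a semiconvex substitute for the free energy whose error does not accumulate during localization.

## 3 Our Approach

Let $q=|\Gamma|\ge2$, and identify letters with the unit vectors of $\mathbb R^q$. A *fractional string* is a sequence of $L$ probability vectors on $\Gamma$. Sums over positions, such as (1), extend linearly to fractional strings. We write $|\cdot|$ for the Euclidean norm.

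A finite-dimensional normed space has *variation bound* $B$ if every martingale $(w_k)$ in its dual unit ball satisfies
$$\sum_k\mathbb E\|w_k-w_{k-1}\|_*^2\le B .$$
This is a form of martingale cotype [23]. We use three examples.

- **Euclidean spaces** have $B=1$, because martingale increments are orthogonal.
- **The maximum norm on $\mathbb R^N$** has $B=2\ln(2N)$. Write the final value of the martingale as $p^+-p^-$, where $(p^+,p^-)$ is a probability vector on $2N$ points, and take conditional expectations. By Pinsker's inequality, each expected squared increment is at most twice the expected loss of entropy.
- **The spectral norm on symmetric $N\times N$ matrices** has $B=2\ln(2N)$, by the same argument with density matrices and the quantum Pinsker inequality.

**Definition.** A *potential with parameters $(\lambda,B,\varepsilon)$* is a function
$$f(x)=\Phi(a(x))+g(x),\qquad a(x)=\sum_{i=1}^L a_i(x_i),$$
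with the following properties.

- $\Phi$ is convex and 1-Lipschitz on a space with variation bound $B$, and $\|a_i(\gamma)\|\le\lambda$ for all $i$ and $\gamma\in\Gamma$.
- $g:(\mathbb R^q)^L\to\mathbb R$ is convex and differentiable. Its partial derivatives lie in $[-\lambda,\lambda]$ on fractional strings. Its gradient $\nabla_i g$ with respect to position $i$ is everywhere $\varepsilon$-Lipschitz as a function of that position alone.

Either summand may be absent, with $B=0$ or $\varepsilon=0$ respectively. Let $\mu(x)\propto e^{-f(x)}$ on $\Gamma^L$. The *single-letter chain* picks a position u.a.r. and redraws it from $\mu$ conditioned on the other positions. Its *relaxation time* is the inverse of its spectral gap.

**Theorem 1 (Main Theorem).** *The relaxation time of the single-letter chain is at most*
$$C L^{c}\exp\big(C(B+L\varepsilon^2)\big),$$
*where $c$ is an absolute constant and $C$ depends only on $q$ and $\lambda$.*

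Rounding a fractional string can increase $g$ by order $L\varepsilon$, so one might expect that quantity in the exponent. The smaller exponent $L\varepsilon^2$ is the correct one.

**Theorem 2.** *There are absolute constants $\lambda,c>0$ such that the following holds for $q=2$, $\varepsilon\le c$ and $L\varepsilon^2\ge1/c$. Suppose an algorithm queries values and gradients of a potential with parameters $(\lambda,0,\varepsilon)$, and always samples within total variation distance $1/4$ of $\mu$. Then it makes at least $\exp(cL\varepsilon^2)$ queries in the worst case.*

Thus, for this class, polynomially many queries suffice exactly when $\varepsilon=O(\sqrt{\log L/L})$. Next we consider hard constraints.

**Theorem 3.** *Fix $q$ and $\delta>0$. Let $\Phi$ and $a$ be as in the definition, with $\lambda=1$, and suppose $\Phi(a(p))\le-\delta L$ for some fractional string $p$. Let $\Omega$ be a set of strings with*
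$$\{x:\Phi(a(x))<0\}\subseteq\Omega\subseteq\{x:\Phi(a(x))\le0\}.$$
*Assume a deterministic oracle decides membership in $\Omega$ and approximates $\Phi(a(x))$ within $1$. Then we can sample u.a.r. from $\Omega$, or report that it is empty, in expected time $\mathrm{poly}(L,e^B)$. With probability $3/4$, we can approximate $|\Omega|$ within a factor $1+\eta$ in time $\mathrm{poly}(L,e^B,1/\eta)$.*

This covers linear and semidefinite constraints. It also covers detectors with a Euclidean shape $a(\pi)$ that match a unit vector $s$ when $\langle a(\pi),s\rangle\ge\theta L$. In that case $\Phi(y)=\sup_{s\in S}\langle y,s\rangle-\theta L$, and the bound on the number of oracle calls depends on neither the dimension nor $|S|$.

For rule (1), let
$$v(J)=\min_p\max_{\sigma\in\Sigma}\sum_\gamma p_\gamma J(\gamma,\sigma)$$
be the value of the zero-sum game $J$, where $p$ ranges over probability vectors. A *weakest letter* is a row of $J$ that is minimal in every column.

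**Theorem 4.** *Fix $J$ and $\theta$.*

1. *If $\theta>v(J)$, then for every $S$ we can sample u.a.r. from $\mathcal D[S]$, or report that it is empty, in expected polynomial time. Hence the NSA can be simulated exactly in expected time polynomial in its input size and $n$. There is also an FPRAS for $|\mathcal D[S]|$.*
2. *For fixed $\delta>0$, there is an FPRAS for $\Delta(S,m)$ on all inputs that admit a fractional string with affinity at least $(\theta+\delta)L$ to $m$ and at most $(\theta-\delta)L$ to every $s\in S$.*
3. *If $J$ has no weakest letter and $\min J<\theta<v(J)$, then deciding whether $\mathcal D[S]\ne\emptyset$ is NP-complete.*

For $\theta\le\min J$, every detector matches everything. As an example, the matrix with rows $(0,1)$ and $(3,0)$ has value $3/4$. For $3/4<\theta<3/2$, a single self string can make rejection sampling take exponential time, while part 1 applies to every $S$.

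To prove Theorem 1, we reveal a string drawn from $\mu$ through $O(\log L)$ rounds of Gaussian observations. If the free energy were semiconvex in the observations, each round would be strongly log-concave, and a Poincaré inequality would follow. We construct semiconvex substitutes that are compatible from one round to the next. Their error is then paid once instead of once per round.

## 4 Proof of the Main Theorem

In this section, $C$ denotes constants that depend only on $q$ and $\lambda$. Changing one letter changes $f$ by at most $4\lambda$, so comparison with the uniform distribution bounds the relaxation time by $e^{CL}$. We may therefore assume that $\varepsilon$ is positive and below a sufficiently small constant depending on $q$ and $\lambda$.

We write $\mathrm{KL}$ for relative entropy and $H(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$ for the squared Hellinger distance. Recall that $H$ is a metric and $H^2\le\mathrm{KL}$.

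For each string $X$, choose a subgradient $w_X$ of $\Phi$ at $a(X)$. Together with $\nabla g(X)$, it gives an affine function
$$A_X(x)=b(X)+\sum_i h(X,i)\cdot x_i$$
such that $A_X\le f$, $A_X(X)=f(X)$ and $\|h(X,i)\|_\infty\le2\lambda$.

**Lemma 1 (Tangents Vary Little).** *Let $X$ be a random string, $(\mathcal F_k)$ a filtration with $\mathcal F_0$ trivial, and $i_1,i_2,\dots$ a fixed sequence of positions. Put*
$$d_k=\mathbb E[h(X,i_k)\mid\mathcal F_k]-\mathbb E[h(X,i_k)\mid\mathcal F_{k-1}],\qquad \mathrm{gap}=\min_{x\in\Gamma^L}\big(f(x)-\mathbb EA_X(x)\big).$$
*Then $\sum_k\mathbb E\|d_k\|_\infty^2\le2\lambda^2B+4\varepsilon\cdot\mathrm{gap}$.*

*Proof.* Split $d_k$ into the parts coming from $\Phi$ and from $g$. The expected squared norms of the first parts sum to at most $\lambda^2B$.

Let $g^*$ be the convex conjugate of $g$, and let $Y$ be a random point in the convex hull of the vectors $\nabla g(x)$, $x\in\Gamma^L$. Let $v$ equal $(Y_i-\mathbb EY_i)/\varepsilon$ at position $i$ and vanish elsewhere. For every $x\in(\mathbb R^q)^L$,
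$$\mathbb Eg^*(Y)\ge\mathbb E[Y\cdot(x+v)-g(x+v)]\ge\mathbb EY\cdot x-g(x)+\frac{\mathbb E|Y_i-\mathbb EY_i|^2}{2\varepsilon}.$$
Take the supremum over $x$, and apply the result to each step of the martingale $\mathbb E[\nabla g(X)\mid\mathcal F_k]$. The second parts then contribute at most
$$2\varepsilon\big(\mathbb Eg^*(\nabla g(X))-g^*(\mathbb E\nabla g(X))\big).$$
The tangent of $g$ at $X$ is $x\mapsto\nabla g(X)\cdot x-g^*(\nabla g(X))$. By Fenchel's inequality, the bracket is therefore at most $\mathrm{gap}$. The lemma follows from $\|d+d'\|^2\le2\|d\|^2+2\|d'\|^2$. □

We now describe the observations. The *state* of a position is either a vector $z\in\mathbb R^q$ or a letter. It represents a belief $u(z)$, with $u(z)_\gamma\propto e^{z_\gamma}$ in the first case and $u(z)=z$ in the second. There are two kinds of *look* at a state $z\in\mathbb R^q$, and both first draw $\gamma\sim u(z)$.

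- An *exact* look moves to $\gamma$.
- A *noisy* look moves to $z+\tau\gamma+\sqrt\tau\,Z$, where $Z$ is standard Gaussian and $\tau=1/8$.

We write $R(z,\cdot)$ for either transition kernel. By Bayes' rule, the new belief is the posterior distribution of $\gamma$, so beliefs form a martingale. With $\Lambda(z)=\ln\sum_\gamma e^{z_\gamma}$, a noisy look has density proportional to $\exp(-4|z'-z|^2+\Lambda(z'))$. Note that $0\preceq\nabla^2\Lambda\preceq I$.

For $h\in\mathbb R^q$, define
$$W(z,h)=-\ln\sum_\gamma u(z)_\gamma e^{-h_\gamma},\qquad K(z,h;dz')=R(z,dz')\,e^{W(z,h)-W(z',h)}.$$
The function $W$ is concave in $h$. Its gradient is the tilted belief $u(z,h)_\gamma\propto u(z)_\gamma e^{-h_\gamma}$. It equals $\Lambda(z)-\Lambda(z-h)$ for vector states and $h\cdot z$ for letters. The kernel $K$ is the look in which $\gamma$ is drawn from $u(z,h)$.

**Lemma 2 (Uncertainty Decays Under All Bounded Tilts).** *There are a function $\Psi$ from states to $[0,1]$ and a constant $\rho<1$, depending only on $q$ and $\lambda$, such that for either kind of look, $\|h\|_\infty\le2\lambda$ and $z'\sim K(z,h)$,*
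$$\mathbb E\Psi(z')\le\rho\Psi(z),\qquad \mathbb E\|u(z',h)-u(z,h)\|_1^2\le C\Psi(z).$$

*Proof.* Let $s(z)=\sum_{\gamma\ne\gamma'}\sqrt{u(z)_\gamma u(z)_{\gamma'}}$, so that $1-|u(z)|^2\le s(z)\le q$. An exact look gives $s(z')=0$. For a noisy look, integrating the geometric mean of two Gaussian densities gives $\mathbb E_Rs(z')=e^{-\tau/4}s(z)$. Moreover,
$$\mathrm{KL}(R\|K)\le\mathrm{KL}(u(z)\|u(z,h))\le C\operatorname{Var}_{\gamma\sim u(z)}h_\gamma\le Cs(z).$$
By Jensen's inequality, for a sufficiently large constant $\alpha$ and some $\rho_1<1$,
$$\mathbb E_Ke^{-\alpha s(z')}\ge\exp\big(-\alpha e^{-\tau/4}s(z)-\mathrm{KL}(R\|K)\big)\ge e^{-\alpha\rho_1s(z)}.$$
Since $s$ is bounded, $\Psi=1-e^{-\alpha s}$ satisfies the first claim, and $s\le C\Psi$. Under $K$, the tilted belief is a martingale. The second expectation is thus at most $q(1-|u(z,h)|^2)\le Cs(z)$. □

*Proof (Theorem 1).* A *round* looks at positions $1,\dots,L$ in order. Rounds $1,\dots,T$ are noisy and round $T+1$ is exact, where $T$ will be chosen in Step 3. Let $R_r$ be the product kernel of round $r$. For a tuple $z$ of $L$ states, let $u(z)$ be the product of their beliefs, and define the *free energy*
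$$F(z)=-\ln\mathbb E_{x\sim u(z)}e^{-f(x)}.$$
Since $e^{-F}$ is multilinear in the beliefs, it is a martingale under every look.

We will construct functions $G_0,\dots,G_{T+1}$, with $G_{T+1}=f$ on strings, such that

- **(P1)** $G_r(z)+|z|^2$ is convex for $r\le T$;
- **(P2)** $e^{-G_{r-1}}\le R_re^{-G_r}$;
- **(P3)** $F\le G_r\le F+D$, where $D=C(B+L\varepsilon^2)$ does not depend on $T$.

**Step 1: The substitutes, and properties (P1) and (P2).** Number the looks of rounds $r+1,\dots,T+1$ by $k=1,2,\dots$, and let $i_k$ be the position of look $k$. A *strategy at level $r$* is any joint distribution of a string $X$ and states $\xi_1,\xi_2,\dots$, one for each look. These states are vectors in the noisy rounds and letters in the last round, where they form a string $\xi_{\rm end}$.

Let $\mathcal F_k$ be generated by $\xi_1,\dots,\xi_k$. Let $P_k$ be the law of $\xi_k$ given $\mathcal F_{k-1}$, and put
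$$h_k=\mathbb E[h(X,i_k)\mid\mathcal F_{k-1}].$$
Given an initial tuple $z$, let $\xi_k^-$ be the previous state of position $i_k$. That is, $\xi_k^-=z_k$ for $k\le L$ and $\xi_k^-=\xi_{k-L}$ otherwise. Put $K_k=K(\xi_k^-,h_k)$ and $H_k=H(P_k,K_k)$. Define
$$I(\xi)=A_X(\xi_{\rm end})+\sum_k\big(W(\xi_k^-,h_k)-W(\xi_k,h_k)\big),$$
$$V(z)=\mathbb EI(\xi)-\frac1{48}\sum_k\mathbb EH_k^2 .$$
Let $G_r(z)$ be the supremum of $V(z)$ over all strategies at level $r$. It is finite because all terms are bounded. At level $T+1$ there are no looks and $\xi_{\rm end}=z$, so $G_{T+1}=\max_XA_X=f$.

To prove (P1), fix a strategy. The only terms of $V$ that involve $z$ are $W(z_k,h_k)$ and $H_k^2$ for $k\le L$. The former has Hessian at least $-I$.

For the latter, fix a unit vector $v\in\mathbb R^q$. As its starting state moves in direction $v$, the density $\kappa$ of $K_k$ forms an exponential family. The statistic is $8v\cdot z'$ for a noisy look and $v\cdot z'$ for an exact look. If $Y$ is the centered statistic, then
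$$\partial_v^2\sqrt\kappa=\sqrt\kappa\,\big(Y^2/4-\mathbb EY^2/2\big).$$

We use the Brascamp–Lieb inequality [24] in the following form: if $U-2|\cdot|^2$ is convex, then the density proportional to $e^{-U}$ satisfies
$$\operatorname{Var}\psi\le\tfrac14\mathbb E|\nabla\psi|^2. \tag{2}$$
This applies to a noisy $K_k$. Taking $\psi=Y$ and $\psi=Y^2$ gives $\mathbb EY^2\le16$ and $\mathbb EY^4\le1280$. For an exact look, $|Y|\le2$. In both cases $\|\partial_v^2\sqrt\kappa\|_{L^2}\le24$.

Since $H_k^2=2-2\int\sqrt{dP_k\,dK_k}$, the Cauchy–Schwarz inequality gives $|\partial_v^2H_k^2|\le48$. Hence $V(z)+|z|^2$ is convex, and so is its supremum over strategies. In particular, $G_r$ is continuous.

To prove (P2), fix $z$ and $\eta>0$. For every tuple $z'$, choose a strategy at level $r$ with $V(z')>G_r(z')-\eta$. By continuity, countably many strategies suffice, so the choice can be made measurable. Let $\nu_L(z')$ be the law of $X$ under the chosen strategy.

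For $k=L,\dots,1$, define a distribution $\nu_{k-1}(\xi_1,\dots,\xi_{k-1})$ on strings as a solution of
$$\nu=\int K\big(z_k,\ \mathbb E_{X\sim\nu}h(X,k);\ d\xi_k\big)\ \nu_k(\xi_1,\dots,\xi_k).$$
The right-hand side is a continuous self-map of a finite-dimensional simplex, so Brouwer's theorem gives a solution. It is also measurable in the history. The Kuratowski–Ryll-Nardzewski selection theorem therefore gives a measurable choice of solutions.

Generate the first round with these kernels, and then follow the strategy chosen for its outcome $z'$. In this strategy, $\nu_k$ is the conditional law of $X$ given $\mathcal F_k$. Thus $P_k=K_k$ throughout the first round. The terms of that round sum in expectation to $\mathrm{KL}(P\|R_r(z,\cdot))$, where $P$ is the law of $z'$. By Jensen's inequality,
$$G_{r-1}(z)\ge\mathrm{KL}(P\|R_r(z,\cdot))+\mathbb E_PG_r-\eta\ge-\ln R_re^{-G_r}(z)-\eta .$$
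This proves (P2). Backward induction then gives $G_r\ge F$.

**Step 2: The upper bound in (P3).** Fix $r\le T$, a strategy and $z$. Define $d_k$ and $\mathrm{gap}$ as in Lemma 1, and put
$$\mathcal B=\sum_k\mathbb E\|d_k\|_\infty^2,\qquad \ell_k=\|u(\xi_k,h_k)-u(\xi_k^-,h_k)\|_1 .$$
We will show that
$$V(z)\le F(z)+C\mathcal B, \tag{3}$$
$$V(z)\le F(z)-\mathrm{gap}+C\sqrt{L\mathcal B}+C\mathcal B. \tag{4}$$
These bounds suffice. If $V(z)\ge F(z)$, then (4) and Lemma 1 give
$$\mathcal B\le2\lambda^2B+C\varepsilon\sqrt{L\mathcal B}+C\varepsilon\mathcal B.$$
As $\varepsilon$ is small, $\mathcal B\le C(B+L\varepsilon^2)$, and (3) yields (P3).

*A decay estimate.* Let $p_k\in[0,1]$ be $\mathcal F_k$-measurable, with $p_k=0$ for $k\le0$. Suppose $p_k\le p_{k-L}+e_k$ for nonnegative random variables $e_k$. We claim that
$$\sum_k\mathbb E[p_{k-L}^2\ell_k^2]\le C\sum_k\mathbb E[e_k^2+H_k^2]. \tag{5}$$
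For any function $0\le\psi\le1$, the triangle inequality in $L^2$ gives $\sqrt{P_k\psi}\le\sqrt{K_k\psi}+H_k$. Put $t_k=\mathbb E[p_k^2\Psi(\xi_k)]$, with $t_k=0$ for $k\le0$, and choose $\eta>0$ with $(1+\eta)^2\rho<1$. Lemma 2 gives
$$t_k\le(1+\eta)^2\rho\,t_{k-L}+C\,\mathbb E[e_k^2+H_k^2],\qquad \mathbb E[p_{k-L}^2\ell_k^2]\le C(t_{k-L}+\mathbb EH_k^2).$$
Summing over $k$ proves (5).

*Proof of (4).* Put $h_k^+=h_{k+L}$, except in the last round, where $h_k^+=h(X,i_k)$. Then $\mathbb E[h_k^+\mid\mathcal F_k]=h_k+d_k$. Regrouping the terms of $I$ gives
$$I(\xi)=b(X)+\sum_{k\le L}W(z_k,h_k)+\sum_k\big(W(\xi_k,h_k^+)-W(\xi_k,h_k)\big). \tag{6}$$

By concavity of $W$, the first two parts have total expectation at most
$$-\ln\mathbb E_{x\sim u(z)}\exp(-\mathbb E_XA_X(x))\le F(z)-\mathrm{gap}.$$
Again by concavity, term $k$ of the last sum has expectation at most $\mathbb E[u(\xi_k,h_k)\cdot d_k]$. Since $d_k$ is a martingale difference, we may subtract $u(\xi_k^-,h_k)$ from the first factor. This bounds the term by $\mathbb E[\ell_k\|d_k\|_\infty]$.

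Apply (5) with $p_k=1$ for all $k\ge1$ and $e_k=\mathbf 1_{k\le L}$. Together with $\ell_k\le2$ in the first round, it gives $\sum\mathbb E\ell_k^2\le C(L+\sum\mathbb EH_k^2)$. Now use Cauchy–Schwarz. The penalty in $V$ absorbs the contribution of the $H_k$ at a cost of $C\mathcal B$, which proves (4).

*Proof of (3).* We run a second process $y$, also started at $z$, that follows the true posterior. A *true look* at a position of $y$ has transition kernel $R\,e^{F(y)-F(y')}$. All positions are initially *intact*. At step $k$ we proceed as follows.

- If position $i_k$ is intact, its state in $y$ is $\xi_k^-$. Take a true look of the current round's kind, with law $Q_k$, maximally coupled with $\xi_k\sim P_k$.
- If the two outcomes differ, the position becomes *broken*. If its new state in $y$ is not yet a letter, immediately take an exact true look at it.
- If the position was already broken, leave $y$ unchanged.

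Let $\zeta_k$ be the state of position $i_k$ in $y$ after step $k$. The coupling uses only $\xi_1,\dots,\xi_k$ and auxiliary randomness independent of $(\xi,X)$. Hence conditioning on the joint history $\mathcal G_k$ gives the same law of $(\xi,X)$ as conditioning on $\mathcal F_k$.

Consider a true look with law $Q$ that takes a state $s$ to $s'$. For any fixed $h$, the expected decrease of $F$ is
$$\mathrm{KL}(Q\|R)=\mathrm{KL}(Q\|K(s,h))+\mathbb E_Q[W(s,h)-W(s',h)].$$
Use $h=h_k$ for the looks at step $k$, and discard the relative entropy of the additional exact looks. At the end, $F(y)=f(y)\ge A_X(y)$. Let $c_k=\mathrm{KL}(Q_k\|K_k)$ if position $i_k$ is intact before step $k$, and $c_k=0$ otherwise. We obtain
$$F(z)-V(z)\ge\mathcal E+\mathbb E[I(\zeta)-I(\xi)],\qquad \mathcal E:=\sum_k\mathbb E[c_k+H_k^2/48]. \tag{7}$$
Here $I(\zeta)$ uses the same $X$ and $h_k$ as $I(\xi)$.

Let $\beta_k$ be the probability of a new break at step $k$, given $\mathcal G_{k-1}$ and $\xi_k$. At an intact position, $\beta_k=(1-\frac{dQ_k}{dP_k}(\xi_k))_+$, with densities taken relative to a common measure. Since $(1-t)_+\le2|1-\sqrt t|$, there we have
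$$\mathbb E[\beta_k^2\mid\mathcal G_{k-1}]\le4H(P_k,Q_k)^2\le8H_k^2+8c_k .$$
At a broken position, $\beta_k=0$. Consequently $\sum\mathbb E\beta_k^2\le C\mathcal E$.

Now compare $I(\zeta)$ and $I(\xi)$ using (6). Term $k$ cancels if the position is still intact after step $k$. Otherwise $\zeta_k$ is a letter, so $W(\zeta_k,\cdot)$ is linear, while $W(\xi_k,\cdot)$ is concave. This is the purpose of the additional exact look. The difference of the two terms then has conditional expectation, given $\mathcal G_k$, at least
$$(\zeta_k-u(\xi_k,h_k))\cdot d_k .$$

New breaks contribute at least $-2\mathbb E[\beta_k\|d_k\|_\infty]$. If the position broke earlier, then $\zeta_k$ is determined by $\mathcal G_{k-1}$. We may then replace it by $u(\xi_k^-,h_k)$ without changing the expectation.

Let $p_k$ be the probability, given all of $(\xi,X)$, that position $i_k$ is broken after step $k$. By construction, $p_k$ is $\mathcal F_k$-measurable. Earlier breaks therefore contribute at least $-\mathbb E[p_{k-L}\ell_k\|d_k\|_\infty]$. Moreover, $p_k=p_{k-L}+e_k$ with $e_k=\mathbb E[\beta_k\mid\mathcal F_k]$, and $\mathbb Ee_k^2\le\mathbb E\beta_k^2$. By (5), (7) and Cauchy–Schwarz,
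$$F(z)-V(z)\ge\mathcal E-C\sqrt{\mathcal E\mathcal B}\ge-C^2\mathcal B/4 .$$
This proves (3), and hence (P3).

**Step 3: The Poincaré inequality.** For $1\le r\le T$, define the probability kernels
$$\mathsf Q_r(z,dz')\propto R_r(z,dz')e^{-F(z')},\qquad \mathsf P_r(z,dz')\propto R_r(z,dz')e^{-G_r(z')}.$$
Property (P3) gives $\mathsf Q_r\le e^D\mathsf P_r$. Property (P2) gives $\mathsf P_r\le R_re^{G_{r-1}(z)-G_r(z')}$. These last factors telescope, so (P3) yields
$$\mathsf P_r\cdots\mathsf P_T\le e^D\,\mathsf Q_r\cdots\mathsf Q_T. \tag{8}$$

Up to a constant, the negative log-density of $\mathsf P_r(z,\cdot)$ is $4|z'-z|^2-\sum_i\Lambda(z_i')+G_r(z')$. By (P1), inequality (2) applies to it. Since $\nabla\mathsf P_r\psi=8\operatorname{Cov}_{\mathsf P_r}(\psi,z')$, applying (2) to both arguments of the covariance gives
$$|\nabla\mathsf P_r\psi|^2\le4\,\mathsf P_r|\nabla\psi|^2. \tag{9}$$

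Let $\varphi$ be a function on strings. Put $\psi_T(z)=\mathbb E_{x\sim u(z)}\varphi(x)$ and $\psi_{r-1}=\mathsf P_r\psi_r$. Let $Z_0=0,Z_1,\dots,Z_T$ follow the kernels $\mathsf Q_r$. Using $\mathsf Q_r\le e^D\mathsf P_r$, followed by (2), (9) and (8), we get
$$\mathbb E\big(\psi_r(Z_r)-\psi_{r-1}(Z_{r-1})\big)^2\le e^D\,\mathbb E\big[\mathsf P_r|\nabla\psi_r|^2(Z_{r-1})\big]\le4^Te^{2D}\,\mathbb E|\nabla\psi_T(Z_T)|^2 .$$
As $\psi_0(Z_0)$ is constant,
$$\operatorname{Var}\psi_T(Z_T)\le T^24^Te^{2D}\,\mathbb E|\nabla\psi_T(Z_T)|^2. \tag{10}$$

Draw $x'\sim u(Z_T)$. Write $|\partial\varphi|^2(x)$ for the sum of $(\varphi(\tilde x)-\varphi(x))^2$ over all strings $\tilde x$ that differ from $x$ in one position. The partial derivatives of $\psi_T$ are the covariances of $\varphi(x')$ with the indicators of $x_i'=\gamma$. Therefore
$$|\nabla\psi_T(Z_T)|^2\le q\,\mathbb E[|\partial\varphi|^2(x')\mid Z_T].$$
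By the Efron–Stein inequality, the same conditional expectation bounds $\operatorname{Var}(\varphi(x')\mid Z_T)$. Together with (10), this gives
$$\operatorname{Var}\varphi(x')\le(1+qT^24^Te^{2D})\,\mathbb E|\partial\varphi|^2(x'). \tag{11}$$

It remains to compare the law of $x'$ with $\mu$. We can generate $Z_T$ by drawing $x\sim\mu$ and adding Gaussian noise of variance $T\tau$ to each coordinate of $T\tau x$. Thus $x'$ arises from $x$ by independent symmetric errors at some rate $\eta$. The bound $u(z)_\gamma\le e^{(z_\gamma-z_{\gamma'})/2}$, with $\gamma'$ the true letter, gives $\eta\le qe^{-T\tau/4}$.

Choose $T=\lceil32(4\lambda+\ln(2qL))\rceil$, so that $\eta\le e^{-4\lambda}/(2L)$. The ratio of the law of $x'$ to $\mu$ then lies between $(1-\eta)^L\ge1/2$ and $(1+\eta e^{4\lambda})^L\le2$. Hence (11) holds for $\mu$ with an extra factor of $4$.

Finally, the chain moves to each neighboring string with probability at least $e^{-4\lambda}/(qL)$. Its relaxation time is therefore at most $CLT^24^Te^{2D}$, which has the claimed form. □

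## 5 Proofs of the Remaining Theorems

*Proof (Theorem 2).* The integrality of block sums lets a convex potential create double wells. We hide a random choice of wells.

**Step 1: The potential.** We regard letters as bits. We will choose a constant $K$, then an integer constant $A$, and then any sufficiently large even $t$.

There are $m$ gadgets. Gadget $v$ has a control block of $t^2$ bits and $At$ further blocks of $At$ bits each. Center each block sum by subtracting half the block's length. Let $u_v$ be the centered control sum divided by $t$, and let $y_{vj}$ be the other centered sums. The function $\chi(s)=2\pi^2s^2+\cos2\pi s$ satisfies $0\le\chi''\le8\pi^2$. For $\sigma\in\{-1,1\}^m$, define
$$g_0=K|u|^2+\frac1t\sum_{v,j}\chi(y_{vj}-u_v),\qquad g_\sigma=g_0-\frac{4K}m\Big(\frac m{16}-|u-\sigma/2|^2\Big)_+^2 .$$

As a function of $u$, the subtracted term is continuously differentiable, with Hessian between $-KI$ and $2KI$ almost everywhere. So $g_\sigma$ is convex. Its curvature is at most $8\pi^2/t$ in an ordinary bit and at most $(3K+8\pi^2A)/t^2$ in a control bit. Both are below $80/t$ for large $t$. Its slopes on the cube are $O(K+A^2)$.

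**Step 2: The wells.** On strings, the $y_{vj}$ are integers, so $\cos2\pi(y_{vj}-u_v)=\cos2\pi u_v$. Under $e^{-g_0}$, the $u_v$ are independent. Each has its scaled binomial law reweighted by
$$e^{-Ku^2-A\cos2\pi u}\,r(u)^{At},\qquad r(u)=\frac{\mathbb Ee^{-2\pi^2(y-u)^2/t}}{\mathbb Ee^{-2\pi^2y^2/t}},$$
where $y$ is a centered sum of $At$ fair bits.

By Fourier inversion, $r(u)=\mathbb E\cos(\omega u)$, where $\omega$ has density proportional to the nonnegative function
$$e^{-t\omega^2/(8\pi^2)}\cos^{At}(\omega/2).$$
This function has integral $\Omega((At)^{-1/2})$. On $|\omega|\le\pi$ it is at most $e^{-At\omega^2/8}$, and the remaining range contributes $e^{-\Omega(t)}$ to its second moment. Hence $\mathbb E\omega^2=O(1/(At))$, with an absolute implied constant, once $t$ is large in terms of $A$. It follows that $r^{At}\le1$ everywhere and $r^{At}\ge c_0$ on $[-1,1]$, for an absolute constant $c_0>0$.

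Omit the factor $r^{At}$ for a moment. As $t\to\infty$, the scaled binomial law tends to $\mathcal N(0,1/4)$. If we then let $A\to\infty$, the reweighted law tends to the distribution on $\mathbb Z+1/2$ with weights $e^{-(K+2)u^2}$. This distribution gives each of $\pm1/2$ probability greater than $1/3$. Restoring the factor, we see that for large $A$ and $t$, each event $|u_v-\sigma_v/2|\le1/8$ has probability at least $c_0/4$.

When all $m$ of these events hold, $g_0-g_\sigma\ge Km/120$. Choose $K$ so that $(c_0/4)e^{K/120}\ge9$. Then the ball $|u-\sigma/2|^2<m/16$ has probability at least $0.9$ under the distribution proportional to $e^{-g_\sigma}$.

**Step 3: Counting queries.** Outside this ball, $g_\sigma$ and $g_0$ have the same values and gradients. A point in the ball disagrees in sign with $\sigma$ in fewer than $m/4$ coordinates. For a fixed point and uniform $\sigma$, this has probability at most $e^{-m/8}$.

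Run an algorithm that makes at most $k$ queries with the oracle for $g_0$. With probability at least $1-(k+1)e^{-m/8}$, neither its queries nor its output lie in the ball, and its run on $g_\sigma$ is identical. Correctness thus requires $(k+1)e^{-m/8}\ge0.65$.

Take $t$ to be the least even integer above $80/\varepsilon$, and $m=\lfloor L/((A^2+1)t^2)\rfloor=\Theta(L\varepsilon^2)$. Any remaining positions are left unused. □

*Proof (Theorem 3).* Put $s(t)=(2t+2)/\delta+256B/\delta^2$. If $L<s(0)$, we enumerate all strings. Otherwise, we first show that $\Omega$ is nonempty and that, for $t\ge0$,
$$\big|\{x:\Phi(a(x))\le t\}\big|\le2e^{qs(t)}|\Omega|. \tag{12}$$

We use partial randomized rounding [25]. Given $x$ and $s\le L$, obtain $x'$ by independently redrawing each position $i$ from $p_i$ with probability $s/L$. The vectors $Y_i=a_i(x_i')-\mathbb Ea_i(x_i')$ are independent and satisfy $\mathbb E\|Y_i\|^2\le16s/L$. Let $w$ be a norming functional of their sum, and put $w_i=\mathbb E[w\mid Y_1,\dots,Y_i]$. Then
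$$\mathbb E\Big\|\sum_iY_i\Big\|=\sum_i\mathbb E(w_i-w_{i-1})(Y_i)\le4\sqrt{Bs}.$$
By convexity and Markov's inequality, with probability at least $1/2$,
$$\Phi(a(x'))\le(1-s/L)\Phi(a(x))-\delta s+8\sqrt{Bs}.$$

Taking $s=L$ shows that $\Omega\ne\emptyset$, which makes (12) trivial when $s(t)>L$. Otherwise take $s=s(t)$. Every $x$ counted in (12) then moves into $\Omega$ with probability at least $1/2$. The transition probabilities into any fixed $x'$ sum to at most $(1+qs/L)^L\le e^{qs}$. This proves (12).

Using the oracle, define an integer $k(x)\ge0$ that vanishes on $\Omega$ and is within $2$ of $\Phi(a(x))_+$. Fix an integer $\beta$ with $\beta\ln2\ge2q/\delta+1$, and let $\mu(x)\propto2^{-\beta k(x)}$. This distribution is constant on $\Omega$, and summing (12) over $t$ gives $\mu(\Omega)\ge e^{-O(B+1)}$.

The weights are within a constant factor of $e^{-f}$ for $f=\beta\ln2\cdot\Phi(a(x))_+$. After rescaling $a$, this is a potential with parameters $(\beta\ln2,B,0)$. A constant factor in the weights changes the relaxation time by a constant factor. Also $\min\mu\ge e^{-O(L)}$. By Theorem 1, after $\mathrm{poly}(L,e^B)$ steps from any fixed string, the chain has a law $\tilde\mu\le(1+\epsilon)\mu$, where $\epsilon=q^{-2L}$.

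We remove the error as in [26]. With probability $1/(1+\epsilon)$, run the chain. Otherwise, compute the rational distribution $((1+\epsilon)\mu-\tilde\mu)/\epsilon$ explicitly and sample from it. This takes time $q^L\mathrm{poly}(L,e^B)$, so its expected cost is polynomial. The output has law exactly $\mu$, and we repeat until it lies in $\Omega$.

For counting, use the usual product of ratios [9,27] along the weights $2^{-jk(x)/L}$, for $j=0,\dots,\beta L$. Theorem 1 applies to each of these distributions. Consecutive weights differ by a bounded factor, because $k\le2L+2$. We can thus estimate $\sum_x2^{-\beta k(x)}$, and multiplying by an estimate of $\mu(\Omega)$ gives $|\Omega|$. □

*Proof (Theorem 4).* For part 1, take $a_i(\gamma)=(J(\gamma,s_i))_{s\in S}$ with the maximum norm, and $\Phi(y)=\max_sy_s-\theta L$. Using an optimal mixed strategy at every position gives slack $(\theta-v(J))L$. After scaling by a constant, Theorem 3 applies with $e^B=(2|S|)^2$.

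For part 2, the assumed fractional string provides the slack. Apply Theorem 3 once to the constraints for $S$, and once with the further constraint $\theta L-\operatorname{aff}(\pi,m)\le0$. Then divide the two estimates.

For part 3, membership in NP is clear. We reduce from Exact Cover by 3-Sets [28]. Assume that the rows of $J$ are distinct, and put $\omega=\max J-\min J$. The *value* of a sample $S$ is $\min_\pi\max_{s\in S}\operatorname{aff}(\pi,s)$. The *product* of two samples consists of all concatenations of their strings, and its value is the sum of their values.

For a probability vector $y$ on $\Sigma$, let $\phi(y)=\min_\gamma(Jy)_\gamma$, and let $\operatorname{Min}(y)$ be the set of minimizing rows. If $y$ is rational, choose a word $z_0\cdots z_{Q-1}$ with letter frequencies $y$. The *orbit* of $v\in\mathbb Z_Q^k$ consists of the $Q$ strings $(z_{v_1+j},\dots,z_{v_k+j})$, $j\in\mathbb Z_Q$. The average affinity of $\pi$ over an orbit is
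$$\sum_i(Jy)_{\pi_i}\ge k\phi(y), \tag{13}$$
with equality exactly when all $\pi_i\in\operatorname{Min}(y)$.

A *periodic block* is the orbit of a repetition of $(0,1,\dots,Q-1)$. Its value is $\phi(y)$ times its length. A constant detector with letter in $\operatorname{Min}(y)$ attains this affinity on each of its strings.

**Step 1: Individual thresholds.** The regions in which the different rows are minimal are rational polytopes covering the simplex. None is the whole simplex, since there is no weakest letter. By connectedness, some strictly positive rational $y$ has $|\operatorname{Min}(y)|\ge2$.

Two rows in $\operatorname{Min}(y)$ cannot differ by a constant. We can therefore order the word $z$ so that $d(\gamma)=J(\gamma,z_1)-J(\gamma,z_0)$ is not constant on $\operatorname{Min}(y)$. Let $\gamma_0,\gamma_1\in\operatorname{Min}(y)$ attain its smallest and second smallest values there.

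Given $k$ triples that together cover a ground set of size $3\ell$, use one position per triple. Take the orbit of $0$. For each element $e$, also take the orbit of the indicator vector of the set $C_e$ of triples containing $e$.

Encode an exact cover by writing $\gamma_1$ for chosen triples and $\gamma_0$ for the others. There are then $\ell$ letters $\gamma_1$, exactly one of which lies in $C_e$. These counts determine the affinity $b_s$ to each of our strings without knowledge of the cover. The numbers $b_s$ so defined average to $k\phi(y)$ on every orbit, whether or not a cover exists.

Conversely, suppose $\operatorname{aff}(\pi,s)\le b_s$ for all $s$. By (13), equality holds throughout and all $\pi_i\in\operatorname{Min}(y)$. Subtracting the equations with $j=0$ gives
$$\sum_{i\in C_e}\big(d(\pi_i)-d(\gamma_0)\big)=d(\gamma_1)-d(\gamma_0).$$
Exactly one summand is positive, so the triples with $d(\pi_i)>d(\gamma_0)$ form an exact cover.

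Take the product of $2\omega$ copies of this sample, adding their thresholds. Then $\min_\pi\max_s(\operatorname{aff}(\pi,s)-b_s)$ is $0$ if a cover exists, and at least $2\omega$ otherwise.

**Step 2: A common threshold.** At least two rows are minimal on full-dimensional regions, and at most one of them is constant. So there is a strictly positive rational $y'$ whose unique minimizing row $\gamma^*$ is not constant. Choose letters $\sigma,\sigma'$ with
$$d^*=J(\gamma^*,\sigma')-J(\gamma^*,\sigma)\in(0,\omega].$$
Round all $b_s$ up to multiples of $d^*$. The two cases from Step 1 become "at most $0$" and "greater than $\omega$". Put $b=\max_s b_s$, $o_s=(b-b_s)/d^*$ and $o=1+\max_s o_s$.

Take a periodic block for $y'$ consisting of $r$ segments of $o$ periods each, and let $b'$ be its value. Extend each $s$ by every suffix that arises from a string of this block by changing, in one segment, the first $o_s$ occurrences of $\sigma$ to $\sigma'$. The constant detector $\gamma^*$ has affinity $b'+o_sd^*$ to all these suffixes.

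No detector achieves a smaller maximum on them. If it equals $\gamma^*$ on a whole segment, modify that segment in the block string of largest affinity. Otherwise it differs from $\gamma^*$ in at least $r$ positions, so its average in (13) is $b'+\Omega(r)$. A modification loses at most $o\omega$, so it suffices to take $r$ to be a large constant multiple of $o$.

The new sample thus has value at most $b^*=b+b'$ if a cover exists, and greater than $b^*+\omega$ otherwise.

**Step 3: The prescribed threshold.** We take products with samples of known value, updating $b^*$ and the length $L$ each time. By the minimax theorem, some rational $y$ has $\phi(y)=v(J)>\theta$. A periodic block of polynomial length for this $y$ makes $b^*\ge\theta L$.

Next, repeatedly append a letter whose column contains $\min J$. Each such letter lowers $b^*-\theta L$ by $\theta-\min J\in(0,\omega]$. Stop as soon as this difference is negative. Then $b^*<\theta L\le b^*+\omega$, so a consistent detector exists if and only if an exact cover does. □

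## 6 Outlook

We have shown that a simple Markov chain implements negative selection in polynomial time for a broad class of convex matching rules. The exponents in our bounds are large, and the proof tracks the dependence on $\lambda$ and $\delta$ only crudely. Sharper bounds and experiments are needed to assess the method in practice.

Some condition like the slack in Theorem 3 is necessary. Consider the chain on Boolean monomials proposed at the end of [2]. If every self string differs from $m$ in two positions, the wildcard sets of the admissible monomials are the independent sets of a graph. For a balanced complete bipartite graph, the empty set is the familiar exponential bottleneck, so that chain is not rapidly mixing in general.

Theorem 4 leaves open the boundary case $\theta=v(J)$, and matrices with a weakest letter when $\theta<v(J)$. A more substantial question concerns contiguous matching. Our proof uses that each tangent $A_X$ defines a product distribution, which fails when neighboring letters interact.

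**Open Problem.** Fix $r$, and let the affinity be a sum of bounded scores of the aligned length-$r$ windows of $\pi$ and $s$. Suppose some detector has affinity at most $(\theta-\delta)L$ to every $s\in S$. For fixed $\delta>0$, can $\mathcal D[S]$ be sampled in polynomial time?
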